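# Are the Change Planes Parallel? Minimax Testing Theory for the Multi-threshold Change Plane Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-threshold change plane model forms subgroups by cutting one linear score at $s$ thresholds, so all its subgroup boundaries are parallel. We ask how small a departure from parallelism can be detected from $n$ observations, and find the minimax rate when $s\to\infty$ and $s^2\log n=o(n)$. If the dispersion of the slopes is measured by their $r$th-power mean deviation, the rate is $n^{-1}s^{-1/3}$ for $1\le r<3/2$, $n^{-1}(\log s/s)^{1/3}$ for $r=3/2$, and $n^{-1}s^{-1/(2r)}$ for $r>3/2$. In particular, uniformly consistent detection is possible exactly when the best parallel model misplaces many more than $s^{2/3}$ subjects. Gaussian theory would predict $s^{3/4}$. The rates are attained by a three-stage procedure that estimates the number of inversions between the score and the subgroup labels. It uses a standard normal critical value and allows an unknown number of planes, unknown coefficients and heteroscedastic errors.

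## 1 Introduction

Subgroup identification in personalized medicine often ends with a single score. Patients are ranked by a linear combination of their covariates and the ranking is cut into strata. Such a rule is easy to use, but it presumes that the combination separating the two lowest strata also separates the two highest.

Change plane regression provides a model for these rules. Seo and Linton (2007) estimated one plane by smoothed least squares, and Fan, Song and Lu (2017) tested for its existence. Li, Li and Jin (2018) introduced the multi-threshold model, in which an unknown number of planes share one normal vector. Later work has sharpened the theory for a fixed number of planes. Mukherjee et al. (2020) showed that smoothing can come arbitrarily close to the optimal rate $1/n$. Yu and Fan (2021) and Kang et al. (2025) obtained limit distributions without smoothing, and Ohnishi and Li (2026) developed a Bayesian theory. Yan and Chen (2024) studied two unrestricted planes, and Liu et al. (2024) tested for the existence of one or several planes. Homogeneity tests for scalar thresholds and for break dates were given by Lee and Wang (2024) and Jiang and Kurozumi (2021). To our knowledge, the parallelism that defines the model of Li, Li and Jin has not been studied as a testing problem.

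The existing theory suggests an answer. Each of the $s$ slopes can be estimated with error of order $1/n$. If these errors were Gaussian, the smallest detectable mean deviation of the slopes would be of order $n^{-1}s^{-1/4}$, attained by a chi-square test (Ingster and Suslina, 2003). We show that smaller deviations can be detected.

The contribution has three parts. First, we construct a test of asymptotic level $\alpha$ that detects a mean deviation of any order larger than $n^{-1}s^{-1/3}$. It needs no smoothness of the covariate density. Second, we prove a matching lower bound, which holds even if the coefficients and all distributions are known and each threshold is known to within $1/n$. We also show that sums of plane-by-plane statistics with bounded moments miss the signal below $n^{-1}s^{-1/4-\varepsilon}$. Third, we find the rate for every power mean deviation. The elbow is at $r=3/2$, where a logarithm is necessary, whereas the Gaussian elbow is at $r=2$.

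Several ingredients are borrowed. Pairwise concordance with an index goes back to Han (1987), and its localized form to Ghosal, Sen and van der Vaart (2000). Zheng (1996) used products of residuals of neighbouring observations. Rejecting a model when every parameter value is rejected follows Anderson and Rubin (1949). The lower bound uses Ingster's method of random signs.

Section 2 explains the idea for one plane. Section 3 gives the procedure and its theory, and Section 4 is a discussion. All proofs are in the Supplementary Materials at the end.

Throughout, $\mathbf 1(\cdot)$ is an indicator, $\|\cdot\|$ is the Euclidean norm, and $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. We write $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from $0$ and $\infty$.

## 2 Inversions at a single change plane

Write the grouping variables as $Z=(V,U)$ with $V\in\mathbb R$ and $U\in\mathbb R^d$, and normalize the coefficient of $V$ to one. With regressors $X\in\mathbb R^p$, consider
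$$Y_i=X_i^T\gamma_0+X_i^T\delta\,I_i+\epsilon_i,\qquad I_i=\mathbf 1(V_i+U_i^T\theta_1>a_1).$$
Suppose for now that $\gamma_0$ and $\gamma_1=\gamma_0+\delta$ are known. Put
$$\kappa_i=(X_i^T\delta)^2,\qquad R_i^+=X_i^T\delta\,(Y_i-X_i^T\gamma_0),\qquad R_i^-=X_i^T\delta\,(X_i^T\gamma_1-Y_i).\tag{1}$$
For two different subjects,
$$E(R_i^+R_l^-\mid\text{covariates})=\kappa_i\kappa_l\,I_i(1-I_l).\tag{2}$$

Given a candidate slope $\theta$, let $W_i(\theta)=V_i+U_i^T\theta$. Call $(i,l)$ an *inversion* if $W_i(\theta)<W_l(\theta)$ although $I_i=1$ and $I_l=0$. When $\theta=\theta_1$ there are no inversions, wherever the threshold lies. By (2), a sum of $R_i^+R_l^-$ over pairs with $W_i(\theta)<W_l(\theta)$ then has mean zero, for any weights that depend only on the covariates.

An informal count shows where the exponent $1/3$ comes from. Let $n\|\theta-\theta_1\|\asymp\tau\le1$. Use only pairs that lie within $O(1/n)$ of the plane and whose scores differ by $O(\tau/n)$. The expected number of such pairs is of order $\tau$, and the expected number of inversions is of order $\tau^2$. Over $s$ planes the sum has mean $s\tau^2$ and standard deviation $(s\tau)^{1/2}$. These balance at $\tau=s^{-1/3}$.

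## 3 Multi-threshold change planes

### 3.1 Model and testing procedure

We observe $n$ independent copies of $(Y,X,V,U)$ from
$$Y=X^T\Big[\beta+\sum_{j=1}^s\delta_j\mathbf 1(V+U^T\theta_j>a_j)\Big]+\epsilon,\tag{3}$$
where $s$ and all parameters are unknown. Let $\gamma_j=\beta+\delta_1+\dots+\delta_j$ for $0\le j\le s$. Let $b_j(u)=a_j-u^T\theta_j$ be the height of the $j$th plane above $u$.

The model of Li, Li and Jin (2018) is the hypothesis
$$H_0:\ \theta_1=\dots=\theta_s.$$
For a fixed $r\in[1,\infty)$, we measure the departure from $H_0$ in units of $1/n$ by
$$\Delta_r=n\min_\theta\Big(\frac1s\sum_{j=1}^s\|\theta_j-\theta\|^r\Big)^{1/r}.$$
Its critical order will be
$$\rho_r(s)=\begin{cases}s^{-1/3},&1\le r<3/2,\\ (\log s/s)^{1/3},&r=3/2,\\ s^{-1/(2r)},&r>3/2.\end{cases}\tag{4}$$

We scale $U$ so that $\|U\|\le1$, and let $K$ be a known bound on the $\|\gamma_j\|$. Divide the sample into three parts of size $\lfloor n/3\rfloor$, one for each stage.

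**The Locating Stage.** Let $\mathcal G_m$ be the set of regression functions of the form (3) with $m$ planes, $\|\gamma_j\|\le K$, $|a_j|+\|\theta_j\|\le1$, and $b_1\le\dots\le b_m$ on the unit ball. Using the first part, minimize
$$\sum_i\{Y_i-g(X_i,Z_i)\}^2+m\sqrt{n\log n}\tag{5}$$
over $m\le n$ and $g\in\mathcal G_m$. Denote the result by $\hat s,\tilde\gamma_j,\tilde a_j,\tilde\theta_j$. With $\ell=\sqrt{\log n/n}$, define the cells
$$\mathcal C_j=\{(v,u):|v+u^T\tilde\theta_j-\tilde a_j|\le\ell\}.$$
For a subject in $\mathcal C_j$, compute $\kappa_i$ and $R_i^\pm$ from (1), with $(\tilde\gamma_{j-1},\tilde\gamma_j)$ in place of $(\gamma_0,\gamma_1)$.

**The Refining Stage.** Using the second part, let $(\hat a_j,\hat\theta_j)$ maximize
$$\sum_{i\in\mathcal C_j}(R_i^+-R_i^-)\mathbf 1(V_i+U_i^T\theta>a)\tag{6}$$
subject to $|a-\tilde a_j|+\|\theta-\tilde\theta_j\|\le\ell/2$. This is least squares for the $j$th plane alone.

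**The Testing Stage.** Draw $N\sim\text{Poisson}(n/4)$ and use the first $N$ subjects of the third part, or all of them if there are fewer than $N$. Set
$$\tau=\rho_r(\hat s),\qquad k(w)=w^{r-2}\mathbf 1(\tau<w\le1).$$
For a candidate $\theta$ and subjects $i,l$ in $\mathcal C_j$, put
$$H_j=1+n\|\hat\theta_j-\theta\|,\qquad \omega_i=\exp\big(-n|W_i(\hat\theta_j)-\hat a_j|/H_j\big),\qquad G_{il}=n\{W_l(\theta)-W_i(\theta)\}.$$
The inversion statistics are
$$T_j(\theta)=H_j^{r-1}\sum_{i\ne l\in\mathcal C_j}\omega_i\omega_l\,k(G_{il})R_i^+R_l^-,\qquad S(\theta)=\frac{\sum_jT_j(\theta)}{\{\sum_jT_j(\theta)^2\}^{1/2}},\tag{7}$$
with $0/0=0$. The test proceeds as follows.

- *Step 1*: Run the locating stage. If $\hat s\le2$, accept $H_0$ and stop.
- *Step 2*: Run the refining stage. If $\max_jn\|\hat\theta_j-\hat\theta_1\|>\log^2\hat s$, reject $H_0$ and stop.
- *Step 3*: Let $\mathcal T$ consist of the points $\theta$ of the lattice $\tau(n\sqrt d)^{-1}\mathbb Z^d$ with $n\|\theta-\hat\theta_1\|\le\log^2\hat s$. Reject $H_0$ if and only if $\min_{\theta\in\mathcal T}S(\theta)>z_\alpha$.

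**Remark 1.** The Poisson sample size makes the cells independent. Because $k$ vanishes below $\tau$, rounding the common slope to the lattice creates no counted inversion. The second antiderivative of $k$ grows at least like $w^r$, which links the mean of (7) to $\Delta_r^r$. The variance is governed by $\int k^2$, which stays bounded exactly when $r>3/2$.

### 3.2 Asymptotic Properties

The parameters and distributions may change with $n$, while $p,d,r$ and $K\ge1$ are fixed. Theorems 1 and 2 hold along every sequence satisfying the following conditions, and hence uniformly.

**Condition 1.** $\|X\|\le K$ and $\|U\|\le1$. Given $(X,U)$, the variable $V$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-1,1]$. The eigenvalues of $E(XX^T\mid U)$ and of $\operatorname{Cov}(U)$ are at least $1/K$.

**Condition 2.** $\|\gamma_j\|\le K$ and $\|\delta_j\|\ge1/K$. For $\|u\|\le1$, we have $|b_j(u)|\le1-1/K$ and $b_{j+1}(u)-b_j(u)\ge1/(Ks)$.

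**Condition 3.** $E(\epsilon\mid X,Z)=0$, $E(\epsilon^2\mid X,Z)\ge1/K$, and $E(e^{x\epsilon}\mid X,Z)\le e^{Kx^2}$ for all real $x$.

**Condition 4.** $s\to\infty$ and $s^2\log n/n\to0$.

**Remark 2.** The eigenvalue bounds are a uniform version of those in Condition 1 of Li, Li and Jin (2018). The vector $U$ may be discrete. Condition 2 keeps the subgroups ordered and distinct under both hypotheses. Condition 3 allows skewed and heteroscedastic errors.

We first establish the level and power of the test.

**Theorem 1.** *Suppose Conditions 1–4 and $H_0$ hold, and let $\theta^\circ$ be a lattice point nearest to the common slope. Then $S(\theta^\circ)\to N(0,1)$ in distribution, and $\limsup P(\text{reject})\le\alpha$.*

**Theorem 2.** *Suppose Conditions 1–4 hold and $\Delta_r/\rho_r(s)\to\infty$. Then $P(\text{reject})\to1$.*

The converse needs the error distributions of adjacent subgroups to overlap. Normal errors satisfy the following condition.

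**Condition 5.** The error is independent of $(X,Z)$ and has a density $f$. For a fixed $K'$, we have $\int f(y-x)^2/f(y)\,dy\le K'$ whenever $|x|\le2K^2$.

**Theorem 3.** *Take any sequence of parallel models satisfying Conditions 1–5, with slope $\theta^0$ and thresholds $a_j^0$. Let $\mathcal P_n$ consist of the models that differ from it only in the planes, with $|a_j-a_j^0|\le1/n$ and $\|\theta_j-\theta^0\|\le1/n$ for all $j$. For every $\varepsilon>0$ there is $c>0$ such that all tests $\phi_n$ satisfy*
$$\liminf_n\Big\{\sup_{\mathcal P_n:\ \Delta_r=0}E\phi_n+\sup_{\mathcal P_n:\ \Delta_r\ge c\rho_r(s)}E(1-\phi_n)\Big\}\ge1-\varepsilon.$$

For large $n$, the models in $\mathcal P_n$ satisfy Conditions 1–4 with $2K$ in place of $K$. Thus (4) is the minimax separation rate, with no logarithmic gap for any $r$.

The case $r=1$ has a direct meaning for subgroup identification. Let
$$\mathcal M=n\inf_{\|\theta\|\le1,\ a'_1,\dots,a'_s}\ \sum_{j=1}^sP\big\{\mathbf 1(V+U^T\theta_j>a_j)\ne\mathbf 1(V+U^T\theta>a_j')\big\}.$$
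This is the expected number of subjects that the best parallel system puts on the wrong side of a plane, summed over the planes.

**Corollary 1.** *Under Conditions 1–4, $\mathcal M$ lies between two positive constant multiples of $s\Delta_1$. Hence the test with $r=1$ is consistent whenever $\mathcal M/s^{2/3}\to\infty$. In the setting of Theorem 3, no test is uniformly consistent against $\mathcal M\ge cs^{2/3}$ for small $c$.*

Finally, we consider statistics that add up one ordinary term per plane, as a chi-square statistic does. In the setting of Theorem 3, fix a unit vector $\mathbf e$ and draw
$$a_j=a_j^0+A_j/n,\qquad\theta_j=\theta^0+\sigma_j\lambda_j\mathbf e/n.\tag{8}$$
Here all variables are independent, $A_j$ has density $(1-|x|)_+$, the $\sigma_j$ are fair signs, and the $\lambda_j$ have a common distribution on $[0,1]$. Let $P_1$ be the resulting law of the data, and let $P_0$ be the law when all $\lambda_j=0$.

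**Proposition 1.** *Let all $\lambda_j$ equal a constant $\lambda\in(0,1]$. Suppose the statistic $\psi_j$ uses no response of a subject with $|W_i(\theta^0)-a_m^0|\le2/n$ for some $m\ne j$. If $E_0|\psi_j|^q\le1$ for all $j$ and some $q\ge2$, then*
$$\Big|E_1\sum_j\psi_j-E_0\sum_j\psi_j\Big|\le Cs\lambda^{2-1/q}.$$

If all moments of the $\psi_j$ are bounded, the mean therefore moves by $o(\sqrt s)$ whenever $\lambda\le s^{-1/4-\varepsilon}$. Our test with $r=1$ detects these alternatives as soon as $\lambda s^{1/3}\to\infty$. It can do so because it gives large weight to rare pairs with almost tied scores.

## 4 Discussion

Testing parallelism is easier than the Gaussian analogy suggests for every $r<2$. A small tilt mostly resembles a shift of the unknown threshold, but it occasionally reverses the order of two subjects, which no shift can do. Theorems 2 and 3 show that these reversals determine the minimax rate.

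The results concern rates in fixed dimension, and the sharp constants remain open. Condition 1 excludes designs in which $X$ contains both an intercept and a coordinate of $U$. Problem (5) is nonconvex, although any estimator satisfying Lemma 1 below may replace its solution. We have not studied finite-sample performance.

## Supplementary Materials

Below, $n$ is large. The positive constants $c,C$ may change from line to line and depend only on $K,K',p,d,r$ and the orders of the moments involved. We use two standard results.

*Mecke's formula* (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Pi$ with intensity $\nu$ and a measurable $F\ge0$,
$$E\sum_{x_1,\dots,x_m\in\Pi\text{ distinct}}F(x_1,\dots,x_m,\Pi)=\int EF(x_1,\dots,x_m,\Pi\cup\{x_1,\dots,x_m\})\,d\nu^m.$$

*Rosenthal's inequalities* (Rosenthal, 1970). For independent $\xi_j$ and $q\ge2$, both $E|\sum(\xi_j-E\xi_j)|^q$ and $E(\sum\xi_j^2)^{q/2}$ are at most $C\{(\sum E\xi_j^2)^{q/2}+\sum E|\xi_j|^q\}$.

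Condition 1 gives $E(x+U^Tt)^2\ge c(|x|+\|t\|)^2$, while $|x+U^Tt|\le|x|+\|t\|$. Hence, for all $x\in\mathbb R$ and $t\in\mathbb R^d$,
$$P\{|x+U^Tt|\ge c(|x|+\|t\|)\}\ge c.\tag{S1}$$

### S.1 The first two stages

**Lemma 1.** *With probability tending to one, $\hat s=s$ and*
$$\sum_{j=1}^s(|\tilde a_j-a_j|+\|\tilde\theta_j-\theta_j\|)\le\frac{Cs\log n}n,\qquad\sum_{j=0}^s\|\tilde\gamma_j-\gamma_j\|^2\le\frac{Cs^2\log n}n.$$

*Proof.* Let $g_0$ be the true regression function, $\|\cdot\|_P$ the $L_2(P)$ norm, and $Q(g)$ the sum of squares in (5). We first show that, with probability tending to one,
$$Q(g)-Q(g_0)\ge cn\|g-g_0\|_P^2-C(m+1)\log n\quad\text{for all }m\le n,\ g\in\mathcal G_m.\tag{S2}$$

For a fixed $g$, one subject contributes $\zeta=(g-g_0)^2-2\epsilon(g-g_0)$ to the left side. Condition 3 and boundedness give
$$Ee^{-\zeta/(8K)}\le Ee^{-(g-g_0)^2/(16K)}\le e^{-c\|g-g_0\|_P^2}.$$
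Write $g=x^T\gamma_{J(z)}$, where $J(z)$ counts the planes below $z$. This form makes sense even if the planes cross. Markov's inequality and a union bound give (S2) for the at most $n^{C(m+1)}$ functions obtained by rounding all parameters to $n^{-3}\mathbb Z$.

Rounding changes $g$ by $O(n^{-3})$ outside $m$ strips of height $Cn^{-3}$ around the rounded planes. There are $O(n^{3(d+1)})$ possible strips. With probability tending to one, none contains $2d+2$ subjects and $\max|\epsilon_i|\le C\sqrt{\log n}$. Rounding then changes each side of (S2) by at most $C(m+1)\sqrt{\log n}$. This proves (S2).

Let $\Gamma_g(v,u)$ be the coefficient vector that $g$ uses at $(v,u)$. By Condition 1,
$$\|g-g_0\|_P^2\ge cE\int_{-1}^1\|\Gamma_g(v,U)-\Gamma_{g_0}(v,U)\|^2dv.\tag{S3}$$
Put $h=1/(3Ks)$. Let $d_j(u)$ be the smaller of $h$ and the distance from $b_j(u)$ to the nearest height of a plane of $g$. The intervals $(b_j-d_j,b_j+d_j)$ are disjoint. On the $j$th one, $\Gamma_g$ is constant, while $\Gamma_{g_0}$ jumps by $\delta_j$ at the midpoint. So
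$$\|g-g_0\|_P^2\ge c\sum_jEd_j(U).\tag{S4}$$

Condition 4 gives $s\log n=o(\sqrt{n\log n})$ and $\sqrt{n\log n}=o(n/s)$. If $m<s$, at least $s-m$ of the $d_j(u)$ equal $h$. Then (5) exceeds its value at $g_0$ by at least
$$(s-m)(cn/s-\sqrt{n\log n})-Cs\log n>0.$$
If $m>s$, the excess is at least $(m-s)\sqrt{n\log n}-C(m+1)\log n$. This is positive because $m+1\le(s+2)(m-s)$. Thus $\hat s=s$, and by (S2) the fitted $g$ has $\|g-g_0\|_P^2\le Cs\log n/n$.

By (S4), the set of $u$ at which some $d_j(u)=h$ has probability $O(s^2\log n/n)=o(1)$. Outside it, each interval $(b_j-h,b_j+h)$ contains exactly one fitted height, which must be the $j$th by the ordering. There $d_j(u)=|\tilde a_j-a_j-u^T(\tilde\theta_j-\theta_j)|$. Now (S1) and (S4) give the first bound.

That bound is $o(1/s)$. So for every $u$ and $j$, we have $\Gamma_g=\tilde\gamma_j$ and $\Gamma_{g_0}=\gamma_j$ on a common interval of length at least $c/s$. The second bound follows from (S3). ∎

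From now on we condition on a first part for which the conclusions of Lemma 1 hold. Since $s\log n/n=o(\ell)$ and $\ell=o(1/s)$, the cells are disjoint and lie in $\{|v|\le1\}$. The $j$th true plane is within $o(\ell)$ of the centre of $\mathcal C_j$, and no other true plane meets that cell.

Put $\tilde\delta_j=\tilde\gamma_j-\tilde\gamma_{j-1}$ and $\eta_j=\|\tilde\gamma_j-\gamma_j\|+\|\tilde\gamma_{j-1}-\gamma_{j-1}\|$. Then
$$\sum_j\eta_j^2=o(1),\qquad E\{(X^T\tilde\delta_j)^2\mid U\}\ge c.\tag{S5}$$
For a subject in $\mathcal C_j$, let $I_i=\mathbf 1\{V_i>b_j(U_i)\}$ and $e_i=X_i^T\tilde\delta_j\epsilon_i$. Substitution in (1) gives
$$R_i^+=\kappa_iI_i+e_i+\xi_i,\qquad R_i^-=\kappa_i(1-I_i)-e_i-\xi_i,\tag{S6}$$
where $\xi_i$ depends only on the covariates and $|\xi_i|\le C\eta_j$.

**Lemma 2.** *Let $L_j=n(|\hat a_j-a_j|+\|\hat\theta_j-\theta_j\|)$. Then $P(L_j>x)\le Ce^{-cx}$ for all $j$ and $x\ge0$.*

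*Proof.* Let $\mathcal L(a,\theta)$ be (6) minus its value at the true plane, which is feasible. A subject between the two planes contributes $\zeta_i=-\kappa_i\pm2(e_i+\xi_i)$, and other subjects contribute zero. By Condition 3,
$$E(e^{\zeta_i/(8K)}\mid X_i,Z_i)\le e^{-\kappa_i/(16K)+C\eta_j}\le1-c\kappa_i+C\eta_j.$$
Let $y=n(|a-a_j|+\|\theta-\theta_j\|)$. The region between the planes has probability at most $Ky/n$. By (S1) and (S5), the integral of $\kappa$ over it is at least $cy/n$. Since $\max\eta_j=o(1)$, we obtain $Ee^{\mathcal L(a,\theta)/(8K)}\le e^{-cy}$.

Cover the feasible set by lattice cubes of side $1/n$, and choose a feasible point in each. Within a cube, $\mathcal L$ differs from its value at that point by at most $\sum|R_i^+-R_i^-|$. This sum runs over a strip of probability at most $C/n$, so it has bounded exponential moments. Cauchy–Schwarz gives
$$E\sup_{\text{cube}}e^{\mathcal L/(16K)}\le Ce^{-cy}.$$
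Since $\mathcal L(\hat a_j,\hat\theta_j)\ge0$, summing over the cubes with $y\ge x-C$ proves the lemma. ∎

In particular, $\max_jL_j\le\log^2s$ with probability tending to one.

### S.2 Moments of the inversion statistics

Since $P(N>\lfloor n/3\rfloor)\to0$, we may treat the testing sample as a Poisson process with intensity $(n/4)P$. Given the first two parts, $T_1(\theta),\dots,T_s(\theta)$ are then independent.

Put $B=s\tau^r$. Checking the three cases of (4) gives
$$s\|k\|_2^2\asymp B^2,\qquad\|k\|_\infty\le s^{-1/3}B,\qquad\sqrt s\le B\le Cs^{2/3}.\tag{S7}$$
Also $\|k\|_1\le\|k\|_2$, since $k$ is supported in $[0,1]$.

**Lemma 3.** *Condition on the first two parts. Let $t_j=n(\theta-\theta_j)$, and suppose $L_j\le\log^2s$ and $\|t_j\|\le3\log^2s$. There is $\mu_j\ge0$ such that:*

*(a) $|ET_j-\mu_j|\le C\eta_jH_j^r\|k\|_2$.*

*(b) $\mu_j=0$ if $\|t_j\|\le\tau/2$, and $\mu_j\ge ce^{-CL_j}\|t_j\|^r$ if $\|t_j\|\ge C\tau$.*

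*(c) $E|T_j|^q\le CH_j^C\|k\|_\infty^{q-2}\|k\|_2^2$ for each integer $q\ge2$.*

*(d) $\operatorname{Var}T_j\ge c\|k\|_2^2$.*

*Proof.* Drop the subscript $j$ from $t_j,H_j,L_j$. Use the coordinates $y_i=n\{W_i(\theta_j)-a_j\}$ and $\hat y_i=n\{W_i(\hat\theta_j)-\hat a_j\}$. Then
$$|\hat y_i-y_i|\le L,\qquad G_{il}=y_l-y_i+(U_l-U_i)^Tt.$$
Within the cell, the intensity of $(y,X,U)$ has a density between $1/(4K)$ and $K/4$ with respect to $dy\,P(dx,du)$. The cell contains the region $|y|\le C\log^2s$ for any fixed $C$.

(a) Define
$$\mu_j=H^{r-1}E\sum_{i\ne l}\omega_i\omega_lk(G_{il})\kappa_i\kappa_lI_i(1-I_l).$$
By (S6), $|ET_j-\mu_j|\le C\eta_jH^{r-1}E\sum\omega_i\omega_lk(G_{il})$. Mecke's formula bounds the last expectation by $CH\|k\|_1$.

(b) A pair contributes to $\mu_j$ only if $y_i>0\ge y_l$ and $G_{il}>\tau$. This forces $2\|t\|>\tau$, which proves the first assertion.

It also forces $|y_i|,|y_l|\le2\|t\|$. Since
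$$H\ge1+(\|t\|-L)_+\ge\frac{1+\|t\|}{1+L},$$
both weights are at least $e^{-2-3L}$. For fixed $x=(U_l-U_i)^Tt$, the integral of $k(G_{il})$ over $y_i>0\ge y_l$ equals
$$\Psi(x)=\int_\tau^1w^{r-2}(x-w)_+\,dw.$$
If $x\ge4\tau$, put $x_0=\min(x,1)$ and restrict the integral to $(x_0/4,x_0/2)$. This gives $\Psi(x)\ge cxx_0^{r-1}$.

For independent copies $U,U'$, (S1) and symmetry give $P\{(U'-U)^Tt\ge c\|t\|\}\ge c$. Together with (S5), this shows that for $\|t\|\ge C\tau$,
$$\mu_j\ge ce^{-6L}\Big(\frac{1+\|t\|}{1+L}\Big)^{r-1}\|t\|\min(\|t\|,1)^{r-1}\ge ce^{-CL}\|t\|^r.$$

(c) Let $\zeta_i=|R_i^+|+|R_i^-|$, whose conditional moments are all bounded. Put
$$\Sigma_1=\sum_i\omega_i\zeta_i,\qquad\Sigma_2=\sum_{i\ne l}\omega_i\omega_l\zeta_i\zeta_lk(G_{il}).$$
Each cumulant of $\Sigma_1$ is at most $CH$, so $E\Sigma_1^m\le CH^m$. Since $\Sigma_2\le\|k\|_\infty\Sigma_1^2$,
$$E|T_j|^q\le H^{q(r-1)}\|k\|_\infty^{q-2}E(\Sigma_2^2\Sigma_1^{2q-4}).$$
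Expand $\Sigma_2^2$ into sums over two, three and four distinct subjects, and apply Mecke's formula. The inserted subjects increase $\Sigma_1$ by at most the sum of their $\zeta$'s. Averaging over the errors and the remaining process therefore costs at most $CH^{2q-4}$. The integrals over positions are at most $CH\|k\|_2^2$, $CH\|k\|_1^2$ and $CH^2\|k\|_1^2$, respectively. This proves (c).

(d) Given the covariates, $T_j$ is a constant, plus a linear form in the $e_i$, minus $H^{r-1}\sum\omega_i\omega_lk(G_{il})e_ie_l$. Each unordered pair occurs at most once, because $k$ is one-sided. The products $e_ie_l$ are orthogonal to one another and to the linear form. Hence
$$\operatorname{Var}T_j\ge cE\sum_{i\ne l}\omega_i^2\omega_l^2k(G_{il})^2\kappa_i\kappa_l.$$
Keep only the terms with $|\hat y_i|\le1$. If $k(G_{il})>0$, then $|\hat y_l|\le2+2(H-1)=2H$, so both weights are at least $e^{-2}$. Mecke's formula and (S5) finish the proof. ∎

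### S.3 Proof of Theorem 1

At $\theta^\circ$ we have $\|t_j\|\le\tau/2$ and $H_j\le2+L_j$. By Lemma 2, $\max L_j=O_p(\log s)$ and $\sum_jH_j^m=O_p(s)$ for each fixed $m$. So with probability tending to one, Step 2 does not reject, $\theta^\circ\in\mathcal T$, and Lemma 3 applies with all $\mu_j=0$.

Take moments conditionally on the first two parts. By Lemma 3(a), (S5) and (S7),
$$\sum_j|ET_j|\le C\|k\|_2\Big(\sum_j\eta_j^2\Big)^{1/2}\Big(\sum_jH_j^{2r}\Big)^{1/2}=o_p(B).$$
By Lemma 3(c), Lemma 3(d) and (S7),
$$\sum_j\operatorname{Var}T_j\ge cB^2,\qquad\sum_jET_j^4=O_p(s^{-2/3}B^4).$$
Lyapunov's theorem gives $\sum T_j/(\sum\operatorname{Var}T_j)^{1/2}\to N(0,1)$. Chebyshev's inequality gives $\sum T_j^2/\sum\operatorname{Var}T_j\to1$ in probability. Hence $S(\theta^\circ)\to N(0,1)$, and
$$P(\text{reject})\le P\{S(\theta^\circ)>z_\alpha\}+o(1)\to\alpha.\qquad∎$$

### S.4 Proof of Theorem 2

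Let $D(\theta)=\sum_j\|n(\theta-\theta_j)\|^r$, with minimizer $\theta^*$. By assumption, $D(\theta^*)=MB$ with $M\to\infty$. The triangle inequality gives
$$s\|n(\theta-\theta^*)\|^r\le2^{r-1}\{D(\theta)+D(\theta^*)\}\le2^rD(\theta).\tag{S8}$$

Fix an integer $q>2d$. Let $m\ge2r$ be at least the exponents of $H_j$ in Lemma 3(c) for the moments of order $2$ and $q$. Fix a small $\varepsilon>0$. By Lemma 2, choose $A$ with $P(L_j>A)\le\varepsilon^2$ for all $j$, and put $J=\{j:L_j>A\}$.

By Markov's inequality, with probability at least $1-3\varepsilon-o(1)$ we have $\max L_j\le\log^2s$ and
$$|J|\le\varepsilon s,\qquad\sum_{j\in J}\|n(\theta^*-\theta_j)\|^r\le\varepsilon D(\theta^*),\qquad\sum_j(1+L_j)^m\le Cs/\varepsilon.$$
Condition on such a second part, and suppose that Step 2 does not reject. Constants may now depend on $\varepsilon$ and $\alpha$. Fix $\theta\in\mathcal T$ and write $D=D(\theta)\ge MB$. Then $\|t_j\|\le3\log^2s$ for all $j$, so Lemma 3 applies.

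*Second moments.* Since $H_j\le1+L_j+\|t_j\|$, we have $\sum H_j^m\le Cs+C(\log s)^{2m}D$. By (S7),
$$\|k\|_2^2\sum_jH_j^m\le CB^2+Cs^{-1/3}(\log s)^{2m}BD\le CBD.\tag{S9}$$

*Mean.* By (S8), for small $\varepsilon$,
$$\sum_{j\in J}\|t_j\|^r\le2^{r-1}\varepsilon(1+2^r)D\le D/2.$$
The planes with $\|t_j\|<C\tau$ contribute at most $CB=o(D)$ to $D$. Lemma 3(b) therefore gives $\sum\mu_j\ge cD$. By Lemma 3(a), Cauchy–Schwarz, (S5) and (S9), we have $\sum|ET_j-\mu_j|=o(\sqrt{BD})$. Hence $\sum ET_j\ge cD$, uniformly over $\theta\in\mathcal T$.

*Fluctuations.* By Lemma 3(c), (S7) and (S9),
$$\sum_jET_j^2\le CBD,\qquad\sum_jE|T_j|^q\le CB^{q-1}D\le C(BD)^{q/2}.$$
If $S(\theta)\le z_\alpha$, then either $|\sum(T_j-ET_j)|\ge cD$ or $\sum T_j^2\ge cD^2$. Rosenthal's inequalities thus give
$$P\{S(\theta)\le z_\alpha\}\le C\{B/D(\theta)\}^{q/2}.$$

*Union bound.* By (S8), at most $C(2^iM)^{d/r}$ lattice points satisfy $2^iMB\le D(\theta)<2^{i+1}MB$. Therefore
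$$P\Big\{\min_{\mathcal T}S(\theta)\le z_\alpha\Big\}\le C\sum_{i\ge0}(2^iM)^{d/r-q/2}\to0.$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### S.5 Proof of Theorem 3

The main step is a bound for the mixtures defined by (8).

**Lemma 4.** *If $\lambda,\lambda'$ are independent copies of $\lambda_1$, the Kullback–Leibler divergence satisfies*
$$\operatorname{KL}(P_1,P_0)\le Cs\,E\{\lambda\lambda'\min(\lambda,\lambda')\}.$$

*Proof.* The covariates have the same law under $P_0$ and $P_1$, so we condition on them. For plane $j$, put $y_i=n\{W_i(\theta^0)-a_j^0\}$ and $u_i=U_i^T\mathbf e\in[-1,1]$. Subject $i$ has the label
$$I_i=\mathbf 1(y_i+\sigma_j\lambda_ju_i>A_j).$$
This label is random only if $|y_i|\le2$. Let $N_j$ be the number of such subjects. These groups are disjoint for different $j$, so the conditional law of the responses factorizes over them under both mixtures. Let $\chi_j^2$ be the chi-square divergence of the $j$th factors. Then $\operatorname{KL}(P_1,P_0)\le\sum_jE\chi_j^2$.

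Let $F$ be the distribution function of $A_j$. Both $F$ and $F'$ are 1-Lipschitz. For a nonempty subset $\mathcal S$ of the group,
$$P_1(I_i=1\text{ for all }i\in\mathcal S)=EF\Big(\min_{i\in\mathcal S}\{y_i+\sigma_j\lambda_ju_i\}\Big).$$
Under $P_0$, this probability is $F(\min_{\mathcal S}y_i)$.

Let $g_j$ be the smallest gap between two $y_i$ in the group, with $g_j=\infty$ if $N_j\le1$. If $2\lambda_j<g_j$, the tilt does not change the minimizing subject. Averaging over $\sigma_j$ then cancels the linear term and leaves a difference of at most $\lambda_j^2$. Otherwise, the difference is at most $\lambda_j$. So the two probabilities differ by at most
$$\pi_j=E\lambda^2+\varphi(g_j),\qquad\text{where }\varphi(x)=E\{\lambda\mathbf 1(2\lambda\ge x)\}.$$
By inclusion–exclusion, the two probabilities of any complete labelling $\Lambda$ of the group differ by at most $2^{N_j}\pi_j$.

Let $f_\Lambda$ be the density of the group's responses under the labelling $\Lambda$. Under $P_0$ at most $N_j+1$ labellings can occur. The null density is therefore at least $f_{\Lambda^*}/(N_j+1)$ for some $\Lambda^*$. Condition 5 gives $\int f_\Lambda^2/f_{\Lambda^*}\le(K')^{N_j}$. Minkowski's inequality, applied to the sum over the $2^{N_j}$ labellings, yields
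$$\chi_j\le4^{N_j}\pi_j\{(N_j+1)(K')^{N_j}\}^{1/2}\le C^{N_j}\pi_j.\tag{S10}$$

We now average over the covariates. The $y_i$ are independent with density at most $K/n$, so $N_j$ has bounded exponential moments. Take any $\Phi\ge0$ with $\Phi(\infty)=0$, and bound $\Phi(g_j)$ by the sum of $\Phi(|y_i-y_l|)$ over pairs in the group. For each fixed $C_0\ge1$, this gives
$$E\{C_0^{N_j}\Phi(g_j)\}\le Cn^2(K/n)^2\int_{-2}^2\!\int_{-2}^2\Phi(|y-y'|)\,dy\,dy'\le C\int_0^\infty\Phi.\tag{S11}$$
Hence $E\chi_j^2\le C\{(E\lambda^2)^2+\int_0^2\varphi^2\}$. Finally,
$$\int_0^2\varphi=2E\lambda^2,\qquad\int_0^2\varphi^2=2E\{\lambda\lambda'\min(\lambda,\lambda')\}.$$
The first identity and Cauchy–Schwarz give $(E\lambda^2)^2\le\int_0^2\varphi^2$. The second then proves the lemma. ∎

Fix a small $c_0>0$, and choose the distribution of $\lambda$ as follows.

- If $r<3/2$, let $\lambda=c_0s^{-1/3}$.
- If $r>3/2$, let $\lambda=1$ with probability $c_0s^{-1/2}$, and $\lambda=0$ otherwise.
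- If $r=3/2$, put $m=\lceil\frac14\log_2s\rceil$. Let $\lambda=2^{-i}$ with probability $c_0(sm)^{-1/2}2^{3i/2}$ for $1\le i\le m$, and $\lambda=0$ otherwise. The listed probabilities sum to $o(1)$.

In the third case,
$$E\{\lambda\lambda'\min(\lambda,\lambda')\}=\frac{c_0^2}{sm}\sum_{i,l\le m}2^{-|i-l|/2}\le\frac{6c_0^2}s,\qquad E\lambda^{3/2}=c_0\sqrt{m/s}.$$
So in all three cases, Lemma 4 gives $\operatorname{KL}(P_1,P_0)\le Cc_0^2$. Also $E\lambda^r\ge c_1\rho_r(s)^r$ for some $c_1>0$ depending on $c_0$.

It remains to check that the prior concentrates on the alternative. By the triangle inequality,
$$s\Delta_r^r\ge2^{1-r}\sum_{j\le s/2}|\sigma_{2j}\lambda_{2j}-\sigma_{2j-1}\lambda_{2j-1}|^r.$$
The summands are independent and lie in $[0,2^r]$. Each has mean at least $E\lambda^r$, by Jensen's inequality. Since $sE\lambda^r\to\infty$, Chebyshev's inequality gives $\Delta_r\ge c_2\rho_r(s)$ with prior probability tending to one, for some $c_2>0$ depending on $c_0$.

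By Pinsker's inequality, the sum of the two maximal error probabilities is at least $1-Cc_0-o(1)$. Choosing $c_0\le\varepsilon/C$ proves the theorem. ∎

### S.6 Proofs of Corollary 1 and Proposition 1

For the corollary, take $a_j'=a_j$ and let $\theta$ attain the minimum in $\Delta_1$. This $\theta$ lies in the convex hull of the $\theta_j$, so $\|\theta\|\le1$. The density bound gives $\mathcal M\le Ks\Delta_1$.

Conversely, by Conditions 1 and 2, the $j$th probability in $\mathcal M$ is at least
$$K^{-1}E\min\{|a_j-a_j'+U^T(\theta-\theta_j)|,\ 1/K\}.$$
By (S1) and $\|\theta-\theta_j\|\le2$, this is at least $c\|\theta-\theta_j\|$. So $\mathcal M\ge cs\Delta_1$, and Theorems 2 and 3 give the remaining statements. ∎

For the proposition, condition on the covariates. The two laws of the responses used by $\psi_j$ differ only in the $j$th factor. By Cauchy–Schwarz, the conditional means of $\psi_j$ differ by at most $\chi_jE_0(\psi_j^2\mid\text{covariates})^{1/2}$. With $q'=q/(q-1)$, Hölder's inequality gives
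$$|E_1\psi_j-E_0\psi_j|\le(E\chi_j^{q'})^{1/q'}.$$
By (S10) and (S11), $E\chi_j^{q'}\le C(\lambda^{2q'}+\lambda^{q'+1})\le C\lambda^{q'+1}$. The difference of means is therefore at most $C\lambda^{2-1/q}$, and we sum over $j$. ∎
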